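# FOLLOW-THE-PERTURBED-LEADER FOR HEAVY-TAILED BANDITS: A CORRECTION AND A ONE-PAGE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of *Follow-the-Perturbed-Leader for Adversarial Bandits: Heavy Tails, Robustness, and Privacy* [HRP]. It asserts that Follow-the-Perturbed-Leader (FTPL) with Laplace perturbations has regret $O(\sigma K^{1-1/\alpha}T^{1/\alpha}\sqrt{\ln K})$ whenever the losses have $\alpha$-th moment at most $\sigma^\alpha$. For the loss estimate used there, the assertion is false: on a two-action instance, the regret is $\Omega(T/(\ln T)^6)$. We repair the estimate and prove the asserted bound, under the same assumptions and for all parameter values, in about one page and from first principles. The idea is that, after skipping and an affine change of scale, a heavy-tailed loss $X$ satisfies $\mathbb E X^2\le \mathbb E X$, as a loss in $[0,1]$ does. Ordinary implicit exploration then pays for clipping the negative estimates, so no bonus function, forced exploration or log-barrier is needed. The guarantees under Huber contamination and local differential privacy follow in a few lines each.

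## 1 INTRODUCTION

In an adversarial bandit problem, a learner picks one of $K$ actions in each of $T$ rounds and sees only the loss of its pick (Auer et al., 2002). The classical analysis is short when losses are non-negative, since an importance-weighted estimate can then only lower the probability of the action played. Heavy-tailed losses may be negative. One negative estimate can promote an unlikely action so far that the others are never tried again.

Huang et al. (2022) dealt with this through a sign condition on the tails of the best action, called truncated non-negativity. [HRP] proposed to remove the condition by using FTPL, arguing that Laplace perturbations treat both signs alike. Later work removed it with a log-barrier (Cheng et al., 2024) or a bonus function (Zhao et al., 2025). We ask how little needs to be added to the classical argument.

**Our contributions.**

**(i)** We show that Theorem 1 of [HRP], as a statement about that paper's exact algorithm, is false for every $\alpha\in(1,2]$ (Theorem 2). Any proof of its bound must therefore change the algorithm.

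**(ii)** We keep the Laplace perturbations, the fixed skipping threshold and geometric resampling, and change the loss estimate and tuning. For the repaired algorithm we prove the full bound, with an explicit constant and a smaller power of $\ln K$ when $\alpha<2$ (Theorem 1). Section 7 contains the whole proof and invokes no result from online learning.

**(iii)** The same argument recovers the robust and private regret bounds claimed in [HRP] (Sections 8 and 9).

## 2 RELATED WORK

**Follow-the-Perturbed-Leader.** The density-ratio argument for Laplace perturbations is due to Kalai & Vempala (2005). Abernethy et al. (2015) analyzed bandit FTPL through the expected perturbed optimum, for losses of one sign. Our Lemma 1 combines these two ideas and keeps track of the sign. Geometric resampling is due to Neu & Bartók (2016).

**Implicit Exploration.** Kocák et al. (2014) introduced the importance weight $1/(w+\gamma)$. They also showed how to obtain such a weight in FTPL by stopping the resampling at an independent geometric time, and we use their device. Neu (2015) used the resulting downward bias to prove high-probability bounds for non-negative losses. We spend that bias on clipping.

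**Adversarial Bandits with Heavy-tailed Losses.** Discarding large observations goes back to Bubeck et al. (2013) in stochastic bandits and to Huang et al. (2022) in adversarial ones. Without truncated non-negativity, Cheng et al. (2024) obtained high-probability bounds with a log-barrier, at the price of powers of $\ln T$. The closest work is Zhao et al. (2025), who run Follow-the-Regularized-Leader (FTRL) on clipped estimates and subtract a bonus that dominates the clipping bias. The principle of cancelling this bias by optimism is theirs. Our addition is a normalization under which implicit exploration already cancels it. We have not found this observation, or the counterexample, in earlier work.

## 3 PROBLEM SETUP

We use the model of [HRP]. Let $T\ge K\ge2$. An oblivious adversary fixes a distribution $P_{t,i}$, with mean $\mu_{t,i}$, for each round $t\in[T]$ and action $i\in[K]$. The losses $\ell_{t,i}\sim P_{t,i}$ are independent across rounds and independent of the learner's random draws.

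**Assumption 1** (Heavy-tailed losses)**.** For known $\alpha\in(1,2]$ and $\sigma>0$, we have $\mathbb E|\ell_{t,i}|^\alpha\le\sigma^\alpha$ for all $t$ and $i$.

In round $t$, the learner plays $a_t$ and observes only $\ell_{t,a_t}$. With $i^*$ a minimizer of $\sum_t\mu_{t,i}$, the regret is

$$R_T:=\mathbb E\sum_{t=1}^T(\mu_{t,a_t}-\mu_{t,i^*}).$$

We write $e_i$ for the $i$-th unit vector. A *perturbation* is a vector $z\in\mathbb R^K$ of independent standard Laplace variables, with density $f(z)=2^{-K}e^{-\|z\|_1}$.

## 4 MAIN RESULTS

The repaired algorithm is Algorithm 1 in Section 6.

**Theorem 1** (Regret guarantee)**.** *Under Assumption 1, for all $\sigma>0$ and $\alpha\in(1,2]$, Algorithm 1 satisfies*

$$R_T\le12\,\sigma\,T^{1/\alpha}(K\ln K)^{1-1/\alpha}\le15\,\sigma K^{1-1/\alpha}T^{1/\alpha}\sqrt{\ln K}.$$

**Theorem 2** (A repair is necessary)**.** *Fix $\alpha\in(1,2]$, $K=2$ and $\sigma=1$. For every sufficiently large even $T$, there is an instance satisfying Assumption 1 on which the algorithm of [HRP], with its prescribed parameters, has $R_T=\Omega(T/(\ln T)^6)$.*

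*Remark* 1. [HRP] asserts regret $O(T^{1/\alpha})$ in the situation of Theorem 2. Appendix A proves Theorem 2, which is not used in the proof of Theorem 1.

**Comparison with earlier proofs.** The argument of [HRP] bounds five terms separately: skipping, perturbation, stability and two resampling errors. One resampling error requires a history-dependent cap on the number of samples. The approach of Zhao et al. (2025) builds on the penalty and stability analysis of FTRL, designs a bonus for every action, and then controls the regret that the bonuses cause. It also yields more than Theorem 1, including logarithmic regret in stochastic environments.

Our proof telescopes one potential and uses only two moments of one estimate. Only the played coordinate is updated, and no lower bound on the action probabilities is needed. The exponent $\alpha$ enters only in the last step.

## 5 CHALLENGES FROM NEGATIVITY AND USEFUL INSIGHTS

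**Where the sign matters.** Let $w_{t,i}$ be the conditional probability of playing $i$ in round $t$. With learning rate $\eta$ and loss estimate $\widehat\ell_t$, [HRP] correctly shows that

$$w_{t,i}-w_{t+1,i}\le w_{t,i}\big(1-e^{-\eta\|\widehat\ell_t\|_1}\big).$$

The first line of the proof of its Lemma 5 multiplies this inequality by $\widehat\ell_{t,i}$, which may be negative. In that case the density ratio gives only

$$(w_{t,i}-w_{t+1,i})\widehat\ell_{t,i}\le w_{t,i}|\widehat\ell_{t,i}|\big(e^{\eta|\widehat\ell_{t,i}|}-1\big).$$

This is exponential in the estimate, whereas the proof needs a quadratic bound. Theorem 2 shows that the gap cannot be closed.

**Why clipping needs help.** Clipping the scaled estimate from below at $-1$ restores a quadratic bound. It also overstates the loss of the best action, and the overstatement is largest when that action is rarely played. Implicit exploration shrinks the estimates of rarely played actions toward zero. This offsets the overstatement only if the mean loss is positive and large enough.

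**The normalization.** For any real $\ell$ and $s>0$,

$$X=\frac12+\frac{\ell}{2s}\quad\Longrightarrow\quad X-X^2=\frac14\Big(1-\frac{\ell^2}{s^2}\Big).\tag{1}$$

Thus $\mathbb E\ell^2\le s^2$ gives $\mathbb EX^2\le\mathbb EX$, even though $X$ may be very negative. The cost of clipping is controlled by $\mathbb EX^2$, and the gain from shrinking is proportional to $\mathbb EX$. The two bounds depend on $w_{t,i}$ in the same way, so the gain covers the cost.

## 6 ALGORITHM DESIGN

---

**Algorithm 1** FTPL with Shifted and Clipped Estimates

---

1. **Initialization:** Set $\delta=K\ln K/T$, $\;r=\sigma\delta^{-1/\alpha}$, $\;s=r\sqrt\delta$, $\;\gamma=\sqrt{\ln K/(KT)}$ and $S_1=0\in\mathbb R^K$.
2. **For** $t=1,\dots,T$, perform Lines 3–6.
3. **Play.** Draw a fresh perturbation $z$, play $a_t=\operatorname{argmin}_i(S_{t,i}+z_i)$, and observe $\ell_{t,a_t}$.
4. **Skip and shift.** Compute $X_{t,a_t}$, where $X_{t,i}:=\frac12+\frac1{2s}\ell_{t,i}\,\mathbb I\{|\ell_{t,i}|\le r\}$.
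5. **Resample.** Run independent trials. Each draws a perturbation $\tilde z$ and tosses an independent coin with heads probability $\frac\gamma{1+\gamma}$. Let $M_t\ge1$ be the index of the first trial in which $\operatorname{argmin}_i(S_{t,i}+\tilde z_i)=a_t$ or the coin shows heads.
6. **Clip and update.** Set $S_{t+1}=S_t+\max\big\{\frac\gamma{1+\gamma}M_tX_{t,a_t},\,-1\big\}\,e_{a_t}$.

---

The learning rate is absorbed into $S_t$. Apart from tuning, the changes from [HRP] are the shift in Line 4, the coin that replaces the resampling cap in Line 5, and the clipping in Line 6.

*Remark* 2. The algorithm never computes $w_{t,i}$. A trial succeeds with probability at least $w_{t,a_t}$, so a round uses at most $K$ trials in expectation.

## 7 ANALYSIS

### 7.1 BOUNDING THE POTENTIAL

For $S\in\mathbb R^K$, let $\Phi(S):=\mathbb E\min_i(S_i+z_i)$, and let $w_i(S)$ be the probability that $i$ attains the minimum. Thus $w_{t,i}=w_i(S_t)$. Since each $z_i$ is symmetric,

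$$\Phi(S)\le S_{i^*},\qquad-\Phi(0)=\mathbb E\max_iz_i\le\ln K+\sum_i\mathbb E(z_i-\ln K)_+=\ln K+\tfrac12\le2\ln K.\tag{2}$$

**Lemma 1.** *For all $S$, $i$ and $y\in\mathbb R$, we have $\Phi(S+ye_i)-\Phi(S)\ge w_i(S)(1-e^{-y})$.*

*Proof.* The minimum has slope $1$ in $S_i$ when $i$ attains it and slope $0$ otherwise. By Fubini's theorem, the left side equals $\int_0^yw_i(S+ve_i)\,dv$. Translating $f$ by $ve_i$ multiplies it pointwise by a factor in $[e^{-|v|},e^{|v|}]$. Hence $w_i(S+ve_i)\ge e^{-v}w_i(S)$ for $v\ge0$, and $w_i(S+ve_i)\le e^{-v}w_i(S)$ for $v\le0$. For either sign of $y$, the oriented integral is therefore at least $w_i(S)\int_0^ye^{-v}dv$. $\square$

### 7.2 BOUNDING THE FTPL REGRET

**Lemma 2.** *Suppose that $\mathbb EX_{t,i}^2\le m_{t,i}:=\mathbb EX_{t,i}$ for all $t,i$. Then*

$$\mathbb E\sum_{t=1}^T(m_{t,a_t}-m_{t,i^*})\le5\sqrt{KT\ln K}.$$

*Proof.* The hypothesis gives $m_{t,i}^2\le m_{t,i}$, so $m_{t,i}\in[0,1]$. Fix a round, write $\mathbb E_t$ for expectation given the past, and drop the index $t$ from $w,m,X,M$. Put

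$$x_i=\mathbb I\{a_t=i\}\frac{\gamma}{1+\gamma}MX_i,\qquad y_i=\max\{x_i,-1\},\qquad u_i=\frac\gamma{w_i+\gamma}.$$

Then $S_{t+1}=S_t+y$, and

$$y_i\le x_i+x_i^2/4,\qquad1-e^{-y_i}\ge x_i-x_i^2.\tag{3}$$

The first inequality follows from $(1+x_i/2)^2\ge0$. For $x_i\ge-1$, the second is the usual bound $e^{-x}\le1-x+x^2$. For $x_i<-1$, it holds because $x_i-x_i^2<-2<1-e$.

Given the past and $a_t=i$, the count $M$ is independent of $X_i$ and geometric with success probability $q=1-\frac{1-w_i}{1+\gamma}=\frac{w_i+\gamma}{1+\gamma}$. Its mean is $1/q$ and its second moment is at most $2/q^2$. Using $w_iu_i=\gamma(1-u_i)\le\gamma$, we get

$$\mathbb E_tx_i=w_iu_im_i=\gamma m_i(1-u_i),\qquad\mathbb E_tx_i^2\le2w_iu_i^2\,\mathbb EX_i^2\le2\gamma m_iu_i.\tag{4}$$

By (3) and (4), the estimate remains optimistic after clipping:

$$\mathbb E_ty_i\le\gamma m_i(1-u_i+u_i/2)\le\gamma m_i.\tag{5}$$

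Only coordinate $a_t$ moves. So Lemma 1, (3) and (4) give

$$\mathbb E_t\Phi(S_{t+1})-\Phi(S_t)\ge\sum_iw_i\,\mathbb E_t[x_i-x_i^2]\ge\gamma\sum_iw_im_i(1-3u_i)\ge\gamma\sum_iw_im_i-3\gamma^2K.$$

Sum over $t$, take expectations, and apply (2) and (5):

$$\gamma\,\mathbb E\sum_tm_{t,a_t}-3\gamma^2KT\le\mathbb ES_{T+1,i^*}+2\ln K\le\gamma\sum_tm_{t,i^*}+2\ln K.$$

The claim follows because $2\ln K/\gamma+3\gamma KT=5\sqrt{KT\ln K}$. $\square$

### 7.3 BOUNDING THE SKIPPING ERROR

*Proof of Theorem 1.* Let $\ell'_{t,i}=\ell_{t,i}\mathbb I\{|\ell_{t,i}|\le r\}$. Pointwise, $(\ell')^2\le|\ell|^\alpha r^{2-\alpha}$ and $|\ell-\ell'|\le|\ell|^\alpha r^{1-\alpha}$. Since $\sigma^\alpha=\delta r^\alpha$, this gives

$$\mathbb E(\ell'_{t,i})^2\le\delta r^2,\qquad|\mu_{t,i}-\mathbb E\ell'_{t,i}|\le\delta r.\tag{6}$$

As $s^2=\delta r^2$, identity (1) shows that Lemma 2 applies. We have $\mathbb E\ell'_{t,i}=s(2m_{t,i}-1)$ and $\sqrt{KT\ln K}=T\sqrt\delta$, so

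$$R_T\le2s\cdot5T\sqrt\delta+2T\delta r=12\,T\delta r=12\,\sigma T^{1/\alpha}(K\ln K)^{1-1/\alpha}.$$

Finally, $(\ln K)^{1-1/\alpha}\le\sqrt{\ln K/\ln2}$ and $12/\sqrt{\ln2}<15$. $\square$

*Remark* 3. A reader who wants only the regret rate can dispense with perturbations and resampling. Play $i$ with probability $w_i\propto e^{-S_{t,i}}$, use $x_i=\mathbb I\{a_t=i\}u_iX_i$, and take $\Phi(S)=-\ln\sum_ie^{-S_i}$. The bounds in (2) and (4) are immediate, and Lemma 1 reduces to $-\ln(1-v)\ge v$. The rest of the proof is unchanged.

## 8 HEAVY-TAILED ADVERSARIAL BANDITS WITH HUBER CONTAMINATION

Suppose that the feedback for action $i$ in round $t$ has law $(1-\beta)P_{t,i}+\beta Q_{t,i}$, independently across rounds. Here $\beta\in[0,1]$ is known and $Q_{t,i}$ is arbitrary. Regret is still measured with the clean means $\mu_{t,i}$.

**Corollary 1.** *With $\delta=\max\{K\ln K/T,\beta\}$, $r=\sigma\delta^{-1/\alpha}$ and $s=r\sqrt{2\delta}$, Algorithm 1 satisfies*

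$$R_T\le21\,\sigma\max\big\{T^{1/\alpha}(K\ln K)^{1-1/\alpha},\;T\beta^{1-1/\alpha}\big\}.$$

*Proof.* After skipping, the feedback lies in $[-r,r]$. Contamination therefore adds at most $\beta r^2$ and $2\beta r$ to the two bounds in (6). The second moment is at most $2\delta r^2=s^2$, and the bias is at most $3\delta r$. Lemma 2 gives $R_T\le10sT\sqrt\delta+6T\delta r\le21\,T\delta r$. $\square$

## 9 ADVERSARIAL BANDITS WITH BOUNDED LOSSES AND LOCAL DIFFERENTIAL PRIVACY

Let the true losses lie in $[0,1]$, and let $\varepsilon\in(0,1]$. Each loss is reported after adding independent noise with density $\frac\varepsilon2e^{-\varepsilon|v|}$. Changing the loss changes the density of its report by a factor of at most $e^\varepsilon$. Any learner that sees only the reports is thus $\varepsilon$-locally differentially private.

**Corollary 2.** *Run on the reports with $\alpha=2$ and $\sigma=\sqrt3/\varepsilon$, Algorithm 1 satisfies $R_T\le21\sqrt{KT\ln K}/\varepsilon$.*

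*Proof.* Each report is unbiased and has second moment at most $1+2/\varepsilon^2\le\sigma^2$. Apply Theorem 1. $\square$

## 10 CONCLUSION

Symmetric perturbations do not by themselves protect FTPL against negative loss estimates, and the algorithm of [HRP] can suffer nearly linear regret. The bound claimed for it does hold for Laplace FTPL once the estimates are shifted, shrunk and clipped. The proof is close to the classical one, because $\mathbb EX^2\le\mathbb EX$ is the only property of $[0,1]$-valued losses that it needs.

## REFERENCES

[HRP] *Follow-the-Perturbed-Leader for Adversarial Bandits: Heavy Tails, Robustness, and Privacy.* OpenReview manuscript, forum jeMZi2Z9xe.

J. Abernethy, C. Lee and A. Tewari. Fighting bandits with a new kind of smoothness. *NeurIPS*, 2015.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

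S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

D. Cheng, X. Zhou and B. Ji. Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. *NeurIPS*, 2024.

J. Huang, Y. Dai and L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *JMLR*, 2016.

C. Zhao, S. Ito and S. Li. Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.

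# Appendix

## A OMITTED DETAILS IN SECTION 4 (PROOF OF THEOREM 2)

**The algorithm of [HRP].** Its parameters are $\eta=\sigma^{-1}K^{1/\alpha-1}T^{-1/\alpha}\sqrt{\ln K}$ and $r=\sigma(T/K)^{1/\alpha}$. Starting from $\widehat L=0$, it plays $a_t=\operatorname{argmin}_i(\eta\widehat L_i+z_i)$ with a fresh perturbation in each round. If $|\ell_{t,a_t}|\le r$, it adds $M_t\ell_{t,a_t}$ to $\widehat L_{a_t}$; otherwise it changes nothing. Here $M_t$ is a geometric variable with success probability $w_{t,a_t}$, capped at $\lfloor L_t\rfloor$. The only fact we use about the cap is that $L_t\ge T^{1-1/\alpha}K^{1/\alpha}/e$.

Take $K=2$, $\sigma=1$ and $T=2n$. Then

$$r=n^{1/\alpha},\qquad c:=\eta r=\tfrac12\sqrt{\ln2},\qquad L_t\ge2n^{1-1/\alpha}/e.$$

Say that an action *trails by* $d\ge0$ if its value of $\eta\widehat L$ exceeds the other's by $d$. The difference of two independent standard Laplace variables has density $\frac14(1+|v|)e^{-|v|}$. An action trailing by $d$ is therefore played with probability $F(d)=\frac14(2+d)e^{-d}$. Since $1\le1+d/2\le e^{d/2}$,

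$$\tfrac12e^{-d}\le F(d)\le\tfrac12e^{-d/2}.\tag{7}$$

**The instance.** In rounds $t\le n$, each action has loss $-r$ with probability $1/n$ and loss $0$ otherwise. In rounds $t>n$, action 1 has loss $-1$ and action 2 has loss $0$. Assumption 1 holds because $r^\alpha/n=1$, and no loss is ever skipped. The regret equals the expected number of plays of action 2 after round $n$.

**A bad event.** Let

$$h=\lceil(2/c)\ln n\rceil,\qquad k=\lceil(2/c)\ln h\rceil,\qquad p=F(ck).$$

Take $n$ large enough that $h\le n^{1-1/\alpha}/e$. Then $k\le h$, every cap is at least $2h$, and $p\le1/(2h)$ by (7).

In the first $n$ rounds the two actions share one law. The observed losses in these rounds are therefore i.i.d. and independent of the learner's random draws. A zero loss leaves $\widehat L$ unchanged. Consider the following four events, where each probability is conditional on the preceding events.

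1. *Exactly two of the first $n$ observed losses are non-zero.* This has probability $\binom n2n^{-2}(1-1/n)^{n-2}=\frac12(1-1/n)^{n-1}\ge1/(2e)$.

2. *In the first of these two rounds, action 1 is played and $M_t=k$.* Both actions have probability $1/2$ at that time, so this has probability $2^{-k-1}$. Action 2 then trails by $ck$.

3. *In the second of these rounds, action 2 is played and $M_t\ge2h$.* This has probability $p(1-p)^{2h-1}\ge p/e\ge e^{-ck}/(2e)$. Action 1 then trails by at least $c(2h-k)\ge ch\ge2\ln n$.

4. *Action 2 is played in all of the last $n$ rounds.* As long as action 2 is played, the observed loss is zero and $\widehat L$ does not move. By (7), action 1 has probability at most $1/(2n)$ in each such round. So this event has probability at least $(1-1/(2n))^n\ge1/2$.

**The regret.** Multiply these probabilities, and use $\ln2\le2c$ and $ck\le2\ln h+c$:

$$R_T\ge\frac{n\,2^{-k}e^{-ck}}{16e^2}\ge\frac{n\,e^{-3ck}}{16e^2}\ge\frac{n}{16\,e^{2+3c}\,h^6}=\Omega\Big(\frac T{(\ln T)^6}\Big).\qquad\square$$
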